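# A Fixed-Coefficient Multistep Frank-Wolfe Method with a Superpolynomial Rate in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous time, Frank-Wolfe reaches the rate $O(1/t^c)$ for any chosen $c$, with a step size schedule that ignores the problem. Chen and Sun asked whether multistep methods can recover this rate, and gave a negative answer for a class of Runge-Kutta schemes. We give a positive answer for a larger family, in which every oracle query is a predetermined linear combination of earlier gradients, earlier atoms and fixed vectors. For each dimension $n$ we construct one such method with the following property. On every compact convex set in $\mathbb R^n$ with nonempty interior, and for every convex objective with Lipschitz gradient, its error after $k$ oracle calls is at most $\exp(-(\log k)^{1+1/(2n+2)})$ for all large $k$. The method uses no function values, inner products or comparisons, and its outputs and gradient queries are feasible. It assumes exact oracles and exact arithmetic, and its constants are far too large for practical use.

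## 1 Introduction

Projection-free methods solve
$$\min_{x\in\mathcal D} f(x), \tag{1}$$
with $f$ convex and differentiable and $\mathcal D\subset\mathbb R^n$ compact and convex, while accessing $\mathcal D$ only through a *linear minimization oracle*, $\mathrm{LMO}(g)\in\operatorname{argmin}_{s\in\mathcal D}\langle g,s\rangle$. The answers of this oracle are called *atoms*. The prototype is the iteration of Frank and Wolfe (1956),
$$s^{(k)}=\mathrm{LMO}(\nabla f(x^{(k)})),\qquad x^{(k+1)}=x^{(k)}+\gamma^{(k)}(s^{(k)}-x^{(k)}). \tag{FW}$$
With $\gamma^{(k)}=2/(k+2)$, all coefficients are chosen before the problem is seen, and the error is $O(1/k)$ for smooth $f$. No better rate holds uniformly over dimensions (Jaggi, 2013).

In fixed dimension, methods that adapt their coefficients to the data do much better. Away steps give linear convergence for strongly convex objectives on polytopes (Lacoste-Julien and Jaggi, 2015). Cutting plane methods need $O(\log(1/\varepsilon))$ calls on any compact convex set (Halbey et al., 2026).

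**Continuous-time Frank-Wolfe.** The iteration (FW) is an Euler scheme for
$$\dot x(t)=\gamma(t)\big(\mathrm{LMO}(\nabla f(x(t)))-x(t)\big), \tag{FWFlow}$$
which goes back to Jacimovic and Geary (1999). Chen and Sun (2022) observed that $\gamma(t)=c/(c+t)$ gives error $O(1/t^c)$, for every $c\ge1$. So the flow is arbitrarily fast without adaptivity, strong convexity, or any condition on the shape of $\mathcal D$. They asked whether a multistep method inherits this speed. For Runge-Kutta schemes with a fixed tableau, under conditions on the weights, they obtained a worst-case bound of order $1/k$ already in dimension one.

To our knowledge, all known improvements with predetermined coefficients need extra structure. Averaging the atoms gives local rates approaching $k^{-3/2}$ for strongly convex objectives (Chen and Sun, 2023). Open-loop steps give $O(1/k^2)$ on polytopes under growth and nondegeneracy conditions (Bach, 2021; Wirth et al., 2023). They give any polynomial order on strongly convex sets when the gradient stays away from zero (Wirth et al., 2025), and $o(1/k)$ under a local sharpness condition on the set (Pokutta, 2026).

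**Multistep methods.** We keep the requirement that all coefficients are fixed in advance, and enlarge the set of allowed queries. For sets with nonempty interior in a fixed dimension, we prove the following.

- (Positive result.) One fixed-coefficient method has error $O(1/k^c)$, for every $c$ simultaneously, on every smooth convex problem. It depends only on the dimension.
- (Feasibility.) Its outputs, and all points where it evaluates $\nabla f$, are convex combinations of atoms with predetermined weights.
- (Projection.) Euclidean projection to accuracy $\varepsilon$ takes $\varepsilon^{-o(1)}$ LMO calls and fixed linear operations.

The method is not a discretization of (FWFlow) in the strict sense, because it also calls the LMO in directions that are not gradients. We do not settle whether the same rate is possible using only the map $x\mapsto\mathrm{LMO}(\nabla f(x))$.

## 2 Fixed-coefficient multistep methods

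### 2.1 The generalized multistep family

A *fixed-coefficient multistep method* performs the steps
$$w^{(k)}=a^{(k)}+\sum_{j<k}A_{kj}\,\xi^{(j)},\qquad \xi^{(k)}=\mathrm{LMO}(w^{(k)})\ \text{ or }\ \xi^{(k)}=\nabla f(w^{(k)}). \tag{2}$$
Its outputs are formed in the same way as $w^{(k)}$. The scalars $A_{kj}$, the vectors $a^{(k)}\in\mathbb R^n$ and the choice of oracle at each step are all fixed before the problem is seen. The LMO may break ties arbitrarily, and differently at each call.

This family contains (FW) and its explicit Runge-Kutta, momentum and averaged variants with predetermined step sizes, started from an atom. We call a method *feasible* if every output and every argument of $\nabla f$ is a convex combination of earlier atoms, with predetermined weights.

For $\kappa\ge1$, call $\mathcal D$ *$\kappa$-bounded* if it lies in the ball of radius $\kappa$ about the origin and contains some ball of radius $1/\kappa$. Call problem (1) $\kappa$-bounded if, in addition, $\nabla f$ is bounded by $\kappa$ and $\kappa$-Lipschitz on $\mathcal D$. A lower-dimensional set, such as the simplex, is covered by using coordinates on its affine hull.

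### 2.2 Convergence behavior

The appendix contains the proofs. Write $f^*$ for the optimal value of (1), and set $p=1/(2n+2)$.

**Proposition 2.1 (Positive result).** *For every $n$ and $\kappa$ there is a constant $C$ such that the following holds. For every $\varepsilon\in(0,1/2]$, there is a feasible fixed-coefficient method that makes at most*
$$\exp\!\big(C\log^{1-p}(1/\varepsilon)\big) \tag{3}$$
*oracle calls and, on every $\kappa$-bounded problem in $\mathbb R^n$, returns $x$ with $f(x)-f^*\le\varepsilon$.*

**Proposition 2.2 (Flow rate).** *For every $n$ there is one infinite feasible fixed-coefficient method with the following property. Let $\mathcal D\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $f$ be convex with Lipschitz gradient on $\mathcal D$. Then, for all sufficiently large $k$, the output after $k$ oracle calls satisfies*
$$f(x^{(k)})-f^*\le\exp\!\big(-(\log k)^{1+p}\big).$$
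*In particular, the error is $O(1/k^c)$ for every $c$.*

**Proposition 2.3 (Projection).** *For every $n$, $\kappa$ and $\varepsilon\in(0,1/2]$, there is a fixed-coefficient method with one input vector $y$ and the following property. For every $\kappa$-bounded $\mathcal D\subset\mathbb R^n$ and every $y$, it returns a point within $\varepsilon$ of the projection of $y$ onto $\mathcal D$. The output is a convex combination of atoms with predetermined weights. The number of LMO calls is at most (3), with $C=C(n,\kappa)$.*

These bounds hold for the designated output. No best iterate is picked afterwards.

## 3 Choosing without comparing

Gradient methods with predetermined coefficients obey polynomial lower bounds even in fixed dimension (Arjevani and Shamir, 2016). Our method escapes them because the LMO saturates: the size of its answer does not grow with the size of the query. We use this in three ways.

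**Selection.** Suppose that every row of a table of points has an entry near an unknown target, and that some row lies entirely near the target. Then a fixed sequence of LMO calls finds the target, losing only a constant factor that is independent of the size of the table (Lemma B.2). This lets us run a list of guesses and keep the outcome of a correct one. The construction uses the geometrically decreasing steps of Goffin (1977), and is related to aggregation by geometric medians (Minsker, 2015).

**Skipping scales.** A sublevel set in $\mathbb R^n$ has only $n$ principal widths, so most ranges of scales contain none of them. Such a gap separates thin from wide directions, much as a spectral gap does in projective integration (Gear and Kevrekidis, 2003). A much coarser solver handles the thin directions. A short list of guesses handles the wide ones, with averages of nearby gradients serving as certificates, as in Goldstein (1977). The result is a recursion whose cost per level is a small power of the accuracy gained (Lemma C.3).

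**Restoring feasibility.** Selection produces approximate points, but the recursion needs exactly feasible ones. We rebuild a point from atoms with geometrically decreasing weights, as in a $\beta$-expansion (Daubechies et al., 2006). Each atom is obtained by calling the LMO near the center of a dual sublevel set (Lemma D.3).

We run the recursion twice, first to project and then to minimize $f$. Using LMO calls to approximate projections inside a gradient method follows Lan and Zhou (2016).

## A Conventions

Write $B(z,r)$ for a closed Euclidean ball, $B_r=B(0,r)$, and $h_X$ for the support function of $X$. Projection onto $\mathcal D$ is $\Pi$. Constants in $O(\cdot)$ depend only on $n$ and $\kappa$.

**Normalization.** Replace $\mathcal D$ by $\mathcal D/\kappa$ and $f$ by $f(\kappa\,\cdot)/\kappa^3$, and rename $\kappa^2$ as $\kappa$. This affects only coefficients and constants. From now on $\mathcal D\subset B_1$ contains a ball of radius $1/\kappa$, and $\nabla f$ is bounded by $1$ and $1$-Lipschitz on $\mathcal D$.

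**Schemes.** A *scheme* is a finite method (2) that may take input vectors, which also enter with fixed scalar coefficients. Running a fixed list of schemes, each on fixed linear combinations of earlier outputs and fixed vectors, is again a scheme. A scheme runs on every input, including inputs for which we claim nothing.

**The normalizer.** Let $K=\frac\kappa2(\mathcal D-\mathcal D)$, so that $B_1\subset K\subset B_\kappa$. The norm $\|w\|_*=h_K(w)$ satisfies $\|w\|\le\|w\|_*\le\kappa\|w\|$. Two LMO calls give
$$N(w)=\tfrac\kappa2\big(\mathrm{LMO}(-w)-\mathrm{LMO}(w)\big),$$
which maximizes $\langle w,\cdot\rangle$ over $K$. It is a subgradient of $\|\cdot\|_*$ at $w$, with $\|N(w)\|\le\kappa$ and $\langle N(w),w\rangle\ge\|w\|$.

**Standard facts.**

(F1) For every nonempty compact convex $S\subset\mathbb R^n$ there are a point $z$ and a centered, possibly degenerate, ellipsoid $E$ with $z+E\subset S\subset z+nE$ (John, 1948). Suppose $S=\{\psi\le\psi^*+\epsilon\}$, where $\psi$ is convex with minimum $\psi^*$ attained at $x^*$. By convexity,
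$$\psi(x)\le\psi^*+\lambda\epsilon,\ \ \lambda\ge1\quad\Longrightarrow\quad x-x^*\in2n\lambda E.$$

(F2) If $m$ points have mean $\bar x$ and convex hull $X$, then $\bar x+\frac1m(X-X)\subset X$.

(F3) For a closed proper convex $\phi$, let $\phi_\tau(w)=\min_x\{\phi(x)+\|x-w\|^2/(2\tau)\}$, with minimizer $v=\mathrm{prox}_\tau(w)$. The map $\mathrm{prox}_\tau$ is nonexpansive, $\nabla\phi_\tau(w)=(w-v)/\tau$ is $1/\tau$-Lipschitz, and for all $x$,
$$2\tau\phi(v)+\|v-w\|^2+\|v-x\|^2\le2\tau\phi(x)+\|x-w\|^2.$$
If $\phi$ is $1$-strongly convex and $\tau\le1$, then $\phi_\tau$ is $\frac12$-strongly convex.

(F4) The minimizer of $h_{\mathcal D}(u)+\|u-y\|^2/(2t)$ is $y-t\,\Pi(y/t)$. The minimum equals $\max_{s\in\mathcal D}\{\langle s,y\rangle-\frac t2\|s\|^2\}$.

## B Selection

**Lemma B.1 (Dead zone).** *There is $C_0=C_0(\kappa)$ such that, for $0<\zeta<\theta$, a scheme $Z$ with $O(1+\log(\theta/\zeta))$ calls satisfies $\|Z(g)-g\|\le C_0\theta$ for all $g$, and $\|Z(g)\|\le\zeta$ whenever $\|g\|\le\theta$.*

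*Proof.* Let $\theta_j=\theta(1-\frac3{4\kappa^2})^{j/2}$, $g_0=g$, and $g_{j+1}=g_j-\frac{\theta_j}{2\kappa^2}N(g_j)$. The total displacement is at most $\sum_j\theta_j/(2\kappa)=:C_0\theta$. Moreover,
$$\|g_{j+1}\|^2\le\|g_j\|^2-\frac{\theta_j}{\kappa^2}\|g_j\|+\frac{\theta_j^2}{4\kappa^2}.$$
The right side is convex in $\|g_j\|$ and is at most $\theta_{j+1}^2$ at both ends of $[0,\theta_j]$. So $\|g_j\|\le\theta_j$ implies $\|g_{j+1}\|\le\theta_{j+1}$. Stop at the first $j$ with $\theta_j\le\zeta$. ∎

**Lemma B.2 (Selection).** *There is $C_1=C_1(\kappa)\ge1$ such that, for every $m$ and $\theta\in(0,1]$, a scheme with $(2m/\theta)^{O(1)}$ calls does the following. Its input is a table of points with at most $m$ rows and $m$ columns. Suppose that, for some $z\in B_2$, every row has an entry in $B(z,\theta)$, and some row lies entirely in $B(z,\theta)$. Then the output lies in $B(z,C_1\theta)$.*

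*Proof.* Repeat entries and rows to obtain an $m\times m$ table $(c_{ij})$. Replace $c_{ij}$ by $c_{i1}+Z(c_{ij}-c_{i1})$, where $Z$ has thresholds $2\theta$ and $\zeta=\theta/(m\kappa)$. Now every row has an entry within $\theta'=(1+2C_0)\theta$ of $z$. One special row lies within $\zeta$ of a point $c\in B(z,\theta)$.

Define the smoothed norm
$$H(w)=\max_{v\in K}\{\langle v,w\rangle-\theta'\|v\|^2\}.$$
It is $1$-Lipschitz for $\|\cdot\|_*$, and $\|w\|-\theta'\le H(w)\le\|w\|_*$. Its gradient is the projection of $w/(2\theta')$ onto $K$.

Set $y_0=0$. For $i=1,\dots,m$, let $y_i$ minimize
$$\Theta_i(x)=\sum_{j=1}^mH(x-c_{ij})+(m-\tfrac12)\|x-y_{i-1}\|_*$$
up to an additive error $\theta/m$. The output is $y_m$.

*No row does harm.* Choose $j$ with $\|c_{ij}-z\|\le\theta'$. Since $\nabla H$ is $1/(2\theta')$-Lipschitz, the function $H(x-c_{ij})-H(x-z)$ is $\frac12$-Lipschitz. Each of the other $m-1$ summands is $1$-Lipschitz for $\|\cdot\|_*$. Hence, for all $x$,
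$$\Theta_i(x)-\Theta_i(y_{i-1})\ge H(x-z)-H(y_{i-1}-z). \tag{4}$$
In particular, $H(y_i-z)\le H(y_{i-1}-z)+\theta/m$.

*The special row succeeds.* Let $i$ be that row, $v=\nabla H(y_i-c)$, and $x'=c+2\theta'v$. The vector $y_i-x'$ is normal to $K$ at $v$, so $\|y_i-x'\|_*=\langle v,y_i-x'\rangle$. Also $H(x'-c)=\theta'\|v\|^2$. Therefore
$$H(y_i-c)=H(x'-c)+\|y_i-x'\|_*,$$
and
$$\theta/m\ge\Theta_i(y_i)-\Theta_i(x')\ge\tfrac12\|y_i-x'\|_*-2m\kappa\zeta.$$
This gives $\|y_i-x'\|\le6\theta$, and so $\|y_i-z\|\le7\theta+2\kappa\theta'$. Applying (4) to the remaining rows,
$$\|y_m-z\|\le\theta'+\kappa(7\theta+2\kappa\theta')+\theta=:C_1\theta.$$

*Implementation.* By (4), the minimizers of $\Theta_i$ are within $O(1)$ of $y_{i-1}$. The function $\Theta_i$ is $2m\kappa$-Lipschitz. Run $T$ subgradient steps with step size $1/(m\sqrt T)$ from $y_{i-1}$, using subgradients accurate to $1/T$. The iterates stay within $O(\sqrt T)$ of a minimizer, so the standard estimate gives error $O(m/\sqrt T)$ for their mean. Thus $T=O(m^4/\theta^2)$ suffices.

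Subgradients of $\|\cdot\|_*$ are given by $N$. For $\nabla H$, run (FW) over $K$ on the projection problem, with $\gamma^{(k)}=2/(k+2)$. After $T'$ steps the distance to the projection is $O(1/\sqrt{T'})$, for every input (Jaggi, 2013). So $T'=O(m^2T^2)$ suffices. All coefficients are fixed. ∎

## C Halving the distance to a minimizer

Fix
$$C_2=8(C_0+3),\qquad \eta=\frac1{4C_1^2C_2}.$$
Call a pair $(Q,R)$ *admissible* if $Q\ge C_3$ and $Q^{C_3}\le R\le e^Q$. Here $C_3=C_3(n,\kappa)$ is large enough for the finitely many comparisons between powers of $Q$ and $R$ made below. Throughout, $b=1/Q\le\eta$.

**Lemma C.1 (Wide sublevel sets).** *Let $(Q,R)$ be admissible. Let $F$ be convex and differentiable on $\mathbb R^n$, with $\|\nabla F\|\le R^4$ on $B_{10}$. Suppose that $F(w)\ge\frac14\|w-w^*\|^2$ for some $w^*\in B_1$ and all $w$, and that $F\le2\eta^2$ on some ball $B(z,b)$. Suppose a subroutine $G$ returns, for each $w\in B_{10}$, a vector $g$ with*
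$$\|g\|\le R^4,\qquad F(w')\ge F(w)+\langle g,w'-w\rangle-R^{-1/2}\quad\text{for all }w'\in B_{10}. \tag{5}$$
*Then a scheme depending only on $n,\kappa,Q,R$, with $Q^{O(1)}$ calls to $G$ and the LMO, returns a point within $1/(2C_1)$ of $w^*$.*

*Proof.* We build a table for Lemma B.2. Note that $\|z-w^*\|\le3\eta$.

*Step 1: a cut inequality.* Let $g$ satisfy (5) at $x\in B_{10}$; this includes $g=\nabla F(x)$. Maximizing over $w'\in B(z,b)$ gives $\langle g,x-z\rangle\ge F(x)-3\eta^2+b\|g\|$. If $\|w-x\|\le b/2$, then $\|w-z\|\le\|x-w^*\|+4\eta$, so $F(x)\ge\frac18\|w-z\|^2-4\eta^2$. Hence
$$\langle g,w-z\rangle\ge\tfrac18\|w-z\|^2-7\eta^2+\tfrac b2\|g\|. \tag{6}$$

*Step 2: the table.* Put $\sigma=Q^{-n-3}$ and $\Delta=\sigma Q^{-4}$. Let $\mathcal L$ consist of $0$ and the numbers $\pm R^{-6}(1+\sigma)^j$, $j\ge0$, of modulus at most $R$. Then $|\mathcal L|=O(Q/\sigma)$. Rounding $\lambda\in[-R,R]$ toward zero into $\mathcal L$ changes it by at most $\sigma|\lambda|+R^{-6}$.

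A *stencil* consists of points $x_0,\dots,x_n\in\Delta\mathbb Z^n\cap B_3$ with $\|x_i-x_0\|\le b/2$, and convex weights $\omega_0,\dots,\omega_n$ proportional to nonnegative elements of $\mathcal L$. For a stencil define
$$\hat G(w)=Z\Big(\sum_i\omega_i\,G(w+x_i-x_0)\Big),$$
where $Z$ has thresholds $\eta$ and $R^{-7}$.

Each stencil generates a tree of points of depth $n$, with root $x_0$. At every node of depth $l<n$ we evaluate $\hat G$. If $v_0,\dots,v_l$ are the values along the path from the root to this node, its children are
$$x_0+\sum_{i=0}^l\lambda_iv_i,\qquad\lambda\in\mathcal L^{l+1}.$$
The nodes of the tree form one row. The size and cost of the table are $Q^{O(1)}$.

*Step 3: every row meets $B(z,C_2\eta)$.* Let $w\in B_9$ and $v=\hat G(w)$. Average (6) over the stencil, and use that $Z$ moves its input by at most $C_0\eta$. If $\|w-z\|\ge C_2\eta$, the choice of $C_2$ gives
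$$\langle v,w-z\rangle\ge\eta\|w-z\|+\tfrac b2\|v\|. \tag{7}$$
In that case $\eta\le\|v\|\le2R^4$.

Suppose that a row misses $B(z,C_2\eta)$. Along a path, let $W_l=\operatorname{span}(v_0,\dots,v_{l-1})$, and let $z_l$ be the projection of $z$ onto $x_0+W_l$. We construct a path whose node $w_l$ at depth $l$ satisfies $\|w_l-z_l\|\le b/4$. The root has this property.

Given $w_l$, we have $\|z_l-z\|\le\|x_0-z\|\le5$, so $w_l\in B_9$. By (7), $\langle v_l,z_l-z\rangle\ge\frac b4\|v_l\|$. Since $z_l-z\perp W_l$,
$$\operatorname{dist}(v_l,W_l)\ge\tfrac b{20}\|v_l\|.$$
The same holds at the earlier depths. So the unit vectors $v_i/\|v_i\|$, $i\le l$, span a parallelepiped of volume at least $(b/20)^n$. By Cramer's rule, $z_{l+1}-x_0=\sum_i\lambda_iv_i$ with $|\lambda_i|\|v_i\|\le5(20Q)^n$, and in particular $|\lambda_i|\le R$. Rounding the $\lambda_i$ into $\mathcal L$ moves this point by at most
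$$n\big(5\sigma(20Q)^n+2R^{-2}\big)\le b/4.$$
This gives $w_{l+1}$. At depth $n$ we have $z_n=z$, so $\|w_n-z\|\le b/4$, a contradiction.

*Step 4: points where $G$ is nearly determined.* Let $e_i$ be the coordinate vectors. Call $x\in\Delta\mathbb Z^n\cap B_3$ *steady* if, for each $i$,
$$\partial_iF(x+\Delta e_i)-\partial_iF(x-\Delta e_i)\le\sigma(1+|\partial_iF(x)|).$$
If this fails, the integral of $1/(1+|s|)$ between the two derivatives on the left is at least $\sigma/2$. Along a grid line in direction $e_i$, the function $\partial_iF$ is nondecreasing. So these intervals cover almost every point at most twice, and they lie in $[-R^4,R^4]$, over which the integral is at most $10Q$. Hence the $i$th condition fails at no more than $40Q/\sigma$ points of the line.

A cube of grid points in $B_3$ with $\lfloor40nQ/\sigma\rfloor+1$ points per side therefore contains a steady point. Its side has length $O(Q^{-3})$. Thus every point of $B(z,1)$ is at distance less than $b/4$ from a steady point.

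Let $x$ be steady, and let $g$ be any answer of $G$ at a point within $R^{-5}$ of $x$. By (5),
$$F(x\pm\Delta e_i)\ge F(x)\pm\Delta g_i-2R^{-1/2}.$$
Since $2R^{-1/2}\le\sigma\Delta$, convexity gives $\partial_iF(x-\Delta e_i)-\sigma\le g_i\le\partial_iF(x+\Delta e_i)+\sigma$. Therefore
$$\|g-\nabla F(x)\|\le\sigma\big(2\sqrt n+\|\nabla F(x)\|\big). \tag{8}$$

*Step 5: some row lies in $B(z,C_2\eta)$.* For $w\in B(z,1)$, average $\nabla F(x)$ over the steady points, with weights proportional to $(b/4-\|w-x\|)_+$. This is a continuous vector field. By (6) it points strictly outward on the boundary sphere, so by Brouwer's theorem it vanishes at some $w$.

Carathéodory's theorem gives steady points $x_0,\dots,x_n\in B(w,b/4)$ and convex weights with $\sum_i\omega_i\nabla F(x_i)=0$. Averaging (6) yields
$$\|w-z\|\le8\eta,\qquad\sum_i\omega_i\|\nabla F(x_i)\|\le14\eta^2/b\le Q.$$
Round the weights into $\mathcal L$ and renormalize them. This gives a stencil whose weighted sum of gradients has norm $O(\sigma Q)$.

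By (8), whenever $\|w'-x_0\|\le R^{-5}$, the input of $Z$ in $\hat G(w')$ has norm $O(\sigma Q)\le\eta$. Hence $\|\hat G(w')\|\le R^{-7}$. By induction on the depth, every node of this tree is within $nR\cdot R^{-7}\le R^{-5}$ of $x_0$. So the whole row lies in $B(z,10\eta)$.

Lemma B.2 with $\theta=C_2\eta$ now returns a point within $C_1C_2\eta+3\eta\le1/(2C_1)$ of $w^*$. ∎

For the rest of this section, $\phi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is closed and $1$-strongly convex, with minimum value $0$ at $w^*\in B_1$. We say that we have *$R$-access* to $\phi$ if subroutines provide, for every $w$:

- (a) a point within $R\tau$ of $\mathrm{prox}_\tau(w)$, for $\tau=R^{-20}$ and for $\tau=R^{-40}$;
- (b) an $R^{-1}$-subgradient of $\phi_\tau$ at $w$, for $\tau=R^{-3}$. This is a vector $g$ with $\phi_\tau(w')\ge\phi_\tau(w)+\langle g,w'-w\rangle-R^{-1}$ for all $w'$.

Let $S=\{\phi\le\eta^2\}\subset B_2$, and take $z$ and $E$ from (F1).

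**Lemma C.2 (Using a gap).** *Let $(Q,R)$ be admissible. There is a scheme, independent of $\phi$, with $Q^{O(1)}$ calls to the $R$-access and the LMO, and with the following property. If no semi-axis of $E$ has length in $(R^{-62},1/Q)$, then its output is within $1/(2C_1)$ of $w^*$.*

*Proof.* Let $U$ be spanned by the semi-axes of length at least $b$, and let $V=U^\perp$. Write $P_U,P_V$ for the orthogonal projectors. By (F1),
$$\phi(x)\le R^{41}\quad\Longrightarrow\quad\|P_V(x-w^*)\|\le2nR^{41}\eta^{-2}R^{-62}\le R^{-20}. \tag{9}$$

*Step 1: a central point.* Fix a $b/4$-net of $B_2$ with $m=O(Q^n)$ points. Let $X$ and $\bar x$ be the convex hull and the mean of their exact images under $\mathrm{prox}_\tau$, $\tau=R^{-20}$. Using (a), we compute $c$ with $\|c-\bar x\|\le R^{-19}$.

By (F3) with $x=w^*$, we have $X\subset B(w^*,3)$ and $\phi\le5R^{20}$ on $X$. For $u\in U\cap B_b$, the point $z+u$ lies in $S$. Applying (F3) with $x=z+u$ and a nearest net point shows that $X$ contains a point within $b/2$ of $z+u$. So $X$ has width at least $b$ in every direction of $U$, and
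$$P_U(X-X)\supset U\cap B_b.$$

*Step 2: applying $P_U$.* Let $\|d\|\le1/R\le b/m$. By (F2), there is $x\in X$ with $P_U(x-\bar x)=P_Ud$. By (9),
$$\|x-\bar x-P_Ud\|\le2R^{-20},\qquad\|x-\bar x-d\|\le\|P_Vd\|+2R^{-20}\le1.$$
Let $v=\mathrm{prox}_\tau(\bar x+d)$ with $\tau=R^{-40}$. By (F3), $\phi(v)\le R^{41}$. So (9) gives $\|v-\bar x-d\|\ge\|P_Vd\|-2R^{-20}$. Using (F3) again,
$$\|v-x\|^2\le2R^{-40}\cdot5R^{20}+\|x-\bar x-d\|^2-\|v-\bar x-d\|^2\le18R^{-20}.$$
Hence applying (a) at $c+d$ and subtracting $c$ gives $P_Ud$ to within $6R^{-10}$. Taking $d=R^{-5}g$ and rescaling, we obtain a scheme $\tilde P$ with
$$\|\tilde P(g)-P_Ug\|\le6R^{-5}\qquad\text{whenever }\|g\|\le R^4.$$

*Step 3: a function with a wide sublevel set.* Let $\tau=R^{-3}$ and $\pi(w)=w^*+P_U(w-w^*)$. Define the convex differentiable function
$$F(w)=\phi_\tau(\pi(w))+\tfrac12\|w-\pi(w)\|^2.$$
By (F3), $F(w)\ge\frac14\|w-w^*\|^2$, and $\|\nabla F\|\le R^4$ on $B_{10}$. For $w\in B(z,b)$, the point $z+P_U(w-z)$ lies in $S$ and is within $R^{-20}$ of $\pi(w)$. Therefore
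$$F(w)\le\eta^2+\tfrac12R^{-37}+\tfrac12(b+R^{-20})^2\le2\eta^2.$$

For $w\in B_{10}$, compute $\tilde w=c+\tilde P(w-c)$, which is within $7R^{-5}$ of $\pi(w)$. Let $g$ be the answer of (b) at $\tilde w$. Smoothness gives $\|g-\nabla\phi_\tau(\tilde w)\|\le\sqrt2R$, so $\|g\|\le13R^3$. Return
$$G(w)=\tilde P(g)+w-\tilde w.$$
Replacing $\tilde w$ by $\pi(w)$ in (b) shows that, for all $w'$,
$$\phi_\tau(\pi(w'))\ge\phi_\tau(\pi(w))+\langle P_Ug,w'-w\rangle-R^{-1}-O(R^{-2}).$$
The second term of $F$ has gradient $w-\pi(w)$, and $G(w)$ is within $13R^{-5}$ of $P_Ug+w-\pi(w)$. Thus (5) holds, and Lemma C.1 applies. ∎

**Lemma C.3 (Halving).** *Let $(Q_i,R_i)$, $i=1,\dots,2n+1$, be admissible pairs with $Q_{i+1}=R_i^{62}$. Suppose we have $R_i$-access to $\phi$ for every $i$. Then a scheme independent of $\phi$ returns a point within $1/2$ of $w^*$. It makes $Q_i^{O(1)}$ calls to the $i$th access, and $\sum_iQ_i^{O(1)}$ further LMO calls.*

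*Proof.* Run Lemma C.2 for every $i$. The intervals $(R_i^{-62},1/Q_i)$ are disjoint, so at most $n$ of them contain the length of a semi-axis. Hence at most $n$ of the $2n+1$ outputs are farther than $1/(2C_1)$ from $w^*$. Form one row for each choice of $n+1$ outputs, and apply Lemma B.2 with $z=w^*$ and $\theta=1/(2C_1)$. ∎

## D Feasibility

For $\nu\in(0,1]$, a *$\nu$-projector* is a scheme that returns, for every $y\in\mathbb R^n$, a point within $\nu$ of $\Pi(y)$. This point need not lie in $\mathcal D$. In this section a $\nu$-projector is given, and a *call* is a call to it or to the LMO. Put $\epsilon=7\nu^2$ and $\Lambda=\log(e/\nu)$. An *$\epsilon$-minimizer* is a point whose value is within $\epsilon$ of the minimum.

**Lemma D.1 (From distances to values).** *Fix $0<\beta\le1\le\lambda$. A scheme with input $y$ and $O(\Lambda)$ calls returns an $\epsilon$-minimizer of $\Psi(u)=\beta h_{\mathcal D}(u)+\frac\lambda2\|u-y\|^2$.*

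*Proof.* By (F4), one call gives $u_0$ within $\nu/\lambda$ of the minimizer $v_0$. For $j\ge1$, let $v_j$ minimize $\Psi+2^{j-1}\lambda\|\cdot-u_{j-1}\|^2$. This function has the same form, so one call gives $u_j$ within $\nu/(2^j\lambda)$ of $v_j$. Comparing $v_j$ with $v_{j-1}$,
$$\Psi(v_j)\le\Psi(v_{j-1})+\frac{\nu^2}{2^{j-1}\lambda}.$$
Thus $\Psi(v_j)\le\Psi^*+2\nu^2/\lambda$, and strong convexity gives $\lambda\|v_j-v_0\|\le2\nu$. Since also $\lambda\|v_0-y\|\le1$, the function $\Psi$ is $5$-Lipschitz on the segment $[v_j,u_j]$. Once $2^j\ge1/\nu$, we get $\Psi(u_j)\le\Psi^*+7\nu^2$. ∎

**Lemma D.2 (A safe atom).** *There is a number $M\ge2$, depending only on $n$ and $\nu$, with $M=O(\Lambda^n)$ and the following property. Fix $\beta\in(0,1]$, and let $\Psi(u)=\beta h_{\mathcal D}(u)+\frac12\|u-y\|^2$. A scheme with input $y$ and $O(\Lambda^{n+1})$ calls returns an atom $s$ such that*
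$$\Psi(u)-\frac\beta M\big(h_{\mathcal D}(u)-\langle s,u\rangle\big)\ge\Psi^*-\epsilon\qquad\text{for all }u.$$

*Proof.* Take $z$ and $E$ from (F1) for $S=\{\Psi\le\Psi^*+\epsilon\}$. In the analysis we use coordinates along the semi-axes $a_1\ge\dots\ge a_n$ of $E$. Strong convexity gives $a_1\le4$. Since $\Psi$ is $3$-Lipschitz within distance $1$ of its minimizer, $S$ contains a ball of radius $\nu^2$. So $a_n\ge\nu^2/n$.

Let $\theta=1/(4n^2)$, and fix a $1$-net $\mathcal N$ of $B_{48n/\theta}$. Build a tree of depth $n$ whose root is an $\epsilon$-minimizer of $\Psi$. A node $u$ has one child for each $e\in\mathcal N$ and each power of two $\delta\in[\theta\nu^2/(6n),1]$. This child is an $\epsilon$-minimizer, from Lemma D.1, of
$$\Psi+\frac\epsilon{\delta^2}\|\cdot-u-\delta e\|^2. \tag{10}$$
There are $m=O(\Lambda^n)$ leaves. Comparing each child with its parent in (10) shows that every node has $\Psi\le\Psi^*+O(\epsilon)$.

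*Claim: for every $v\in z+\frac12E$, some leaf lies in $v+\frac14E$.* We find a path $u_0,\dots,u_n$ with
$$\Psi(u_l)\le\Psi^*+3\epsilon,\qquad|(u_l-v)_i|\le l\theta a_i\quad(i\le l).$$
The root qualifies. Given $u_l$, let $v'$ agree with $u_l$ in the first $l$ coordinates and with $v$ in the others. Then $v'\in v+\frac14E\subset S$. By (F1), $u_l-v\in8nE$, so $\|u_l-v'\|\le8na_{l+1}$.

Choose $\delta\in(\theta a_{l+1}/6,\theta a_{l+1}/3]$ and $e\in\mathcal N$ with $\|u_l+\delta e-v'\|\le\delta$. Let $u_{l+1}$ be the corresponding child. Comparing it with $v'$ in (10),
$$\Psi(u_{l+1})-\Psi^*+\frac\epsilon{\delta^2}\|u_{l+1}-u_l-\delta e\|^2\le3\epsilon.$$
So $\|u_{l+1}-v'\|\le3\delta\le\theta a_{l+1}$, which completes the induction. Since $n^{3/2}\theta\le\frac14$, the claim follows.

Let $X$ and $\bar u$ be the convex hull and the mean of the leaves. Comparing support functions, the claim gives $X\supset z+\frac14E$. By (F2), $\bar u+\frac1{2m}E\subset X$, and $\Psi\le\Psi^*+O(\epsilon)$ on $X$.

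Return $s=\mathrm{LMO}(-\bar u)$. The vector $g=\beta s+\bar u-y$ is a subgradient of $\Psi$ at $\bar u$, so $h_E(g)=O(m\epsilon)$. For any $u$, (F1) gives $u-\bar u\in O(1+(\Psi(u)-\Psi^*)/\epsilon)\,E$. Therefore, for some $M=O(m)$ with $M\ge2$,
$$\beta\big(h_{\mathcal D}(u)-\langle s,u\rangle\big)\le\Psi(u)-\Psi(\bar u)-\langle g,u-\bar u\rangle\le M\big(\epsilon+\Psi(u)-\Psi^*\big).$$
Rearranging proves the lemma. ∎

**Lemma D.3 (Feasibility).** *A scheme with input $y$ and $O(\Lambda^{2n+2})$ calls returns a convex combination $x$ of atoms, with predetermined weights, such that*
$$\tfrac12\|x-y\|^2\le\tfrac12\operatorname{dist}(y,\mathcal D)^2+O(\Lambda^{n+1}\nu^2).$$
*In particular, $\|x-\Pi(y)\|^2=O(\Lambda^{n+1}\nu^2)$.*

*Proof.* Let $\beta_j=(1-1/M)^j$ and $x_0=0$. Given $x_j$, define
$$\Psi_j(u)=\beta_jh_{\mathcal D}(u)+\langle x_j-y,u\rangle+\tfrac12\|u\|^2.$$
By minimax, $\min\Psi_j=-\frac12\operatorname{dist}(y,x_j+\beta_j\mathcal D)^2$. Up to an additive constant, $\Psi_j$ has the form in Lemma D.2, with input $y-x_j$. Let $s_j$ be the atom returned, and set $x_{j+1}=x_j+\beta_js_j/M$. The lemma says that $\min\Psi_{j+1}\ge\min\Psi_j-\epsilon$.

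After $J=\lceil M\Lambda\rceil$ steps we have $\beta_J\le\nu$ and
$$\tfrac12\operatorname{dist}(y,x_J+\beta_J\mathcal D)^2\le\tfrac12\operatorname{dist}(y,\mathcal D)^2+J\epsilon.$$
Return $x=x_J+\beta_J\,\mathrm{LMO}(x_J-y)$. Expanding the square shows that $x$ minimizes $\frac12\|\cdot-y\|^2$ over $x_J+\beta_J\mathcal D$ up to $\beta_J^2/2$. The weights $\beta_0/M,\dots,\beta_{J-1}/M,\beta_J$ are fixed and sum to one. The distance bound follows from strong convexity, because $x\in\mathcal D$. ∎

## E Positive convergence results

Put $\ell=\log(1/\varepsilon)$. By decreasing $\varepsilon$ and enlarging $C$, we may assume that $\ell$ exceeds any given constant depending on $n$ and $\kappa$. Define
$$q=\ell^{\,p},\qquad Q_1=\ell^{2n+3},\qquad R_i=Q_i^{\,q},\qquad Q_{i+1}=R_i^{62},\qquad r_i=\lfloor\tfrac12\log_2R_i\rfloor.$$
The pairs $(Q_i,R_i)$, $i\le2n+1$, are admissible, and $R_i^{1/3}\le2^{r_i}\le R_i^{1/2}$. Since $\ell=q^{2n+2}$,
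$$\log Q_{2n+1}=O(q^{2n}\log\ell)=O(\ell/q),\qquad r_i=O(\ell).$$

**Lemma E.1 (Counting).** *Let $a=O(1)$ be positive and $J=O(\ell)$. Suppose that $T_j=1$ for $j\le0$, and*
$$T_j\le\sum_{i=1}^{2n+1}Q_i^{\,a}\,T_{j-r_i}\qquad(1\le j\le J).$$
*Then $T_J\le\exp(O(\ell^{1-p}))$.*

*Proof.* Let $W=Q_{2n+1}^{a+1}$ and $\alpha=3(a+1)/q$, so that $2^{\alpha r_i}\ge Q_i^{a+1}$. We show by induction that $T_j\le W2^{\alpha j}$ for $1\le j\le J$. A summand with $j\le r_i$ is at most $W/Q_1$. Any other summand is at most $Q_i^aW2^{\alpha(j-r_i)}\le W2^{\alpha j}/Q_1$. Since $2n+1\le Q_1$, the induction closes. Finally, $\log W+\alpha J=O(\ell/q)$. ∎

**Proof of Proposition 2.3.** Let $J=\lceil2\ell/\log2\rceil$ and $\nu_j=\min\{1,2^{-j}\}$. We construct a $\nu_j$-projector for each $j\le J$. For $j\le0$, return $0$.

Let $j\ge1$. By (F4), it suffices to approximate the minimizer $u^*=y-\Pi(y)$ of $\Psi=h_{\mathcal D}+\frac12\|\cdot-y\|^2$. The point $y$ is within $1$ of $u^*$, and we halve this bound $j$ times. Suppose that $\|u_0-u^*\|\le\rho$, where $\rho\ge2^{-j}$ is the current, predetermined bound. Set
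$$\phi(w)=\rho^{-2}\big(\Psi(u_0+\rho w)-\Psi^*\big).$$
Lemma C.3 halves the bound, provided that we have $R_i$-access to $\phi$ for each $i$. We supply it from the $\nu$-projector with $\nu=\nu_{j-r_i}\le\sqrt{R_i}\,\rho$.

Given $w$ and $\tau$, put
$$u=u_0+\rho w,\qquad t=\frac\tau{1+\tau},\qquad y'=\frac{u+\tau y}{1+\tau}.$$
Completing the square and using (F4),
$$u_0+\rho\,\mathrm{prox}_\tau(w)=y'-t\,\Pi(y'/t),$$
$$\rho^2\phi_\tau(w)+\Psi^*=\max_{s\in\mathcal D}\Big\{\langle s,y'\rangle-\frac t2\|s\|^2\Big\}+\frac{\|u-y\|^2}{2(1+\tau)}.$$

By the first identity, one projector call gives $\mathrm{prox}_\tau(w)$ to within $t\nu/\rho\le R_i\tau$. This is (a).

For (b), let $\tau=R_i^{-3}$ and apply Lemma D.3 to $y'/t$. It returns $s\in\mathcal D$ that attains the maximum in the second identity up to $O(t\ell^{n+1}\nu^2)$. Fixing this $s$ gives a convex minorant of $\phi_\tau$; this is where exact feasibility is needed. At $w$, the minorant is tight up to
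$$O(\tau\ell^{n+1}\nu^2/\rho^2)=O(\ell^{n+1}R_i^{-2})\le R_i^{-1}.$$
Its gradient at $w$, namely $(s+u-y)/(\rho(1+\tau))$, therefore satisfies (b).

Each access uses $O(\ell^{2n+2})\le Q_1$ calls to the $\nu_{j-r_i}$-projector and the LMO, and there are $j\le Q_1$ halvings. So Lemma E.1 bounds the cost of the $\nu_J$-projector by $\exp(O(\ell^{1-p}))$.

Since $\nu_J\le\varepsilon^2$, a final application of Lemma D.3 gives a convex combination of atoms, with fixed weights, within $\varepsilon$ of $\Pi(y)$. ∎

**Proof of Proposition 2.1.** For $t>0$ define
$$P_t(y)=\operatorname*{argmin}_{x\in\mathcal D}\Big\{f(x)+\frac1{2t}\|x-y\|^2\Big\}.$$
Let $J=1+\lceil\ell/\log2\rceil$ and $\theta_j=\frac\varepsilon4\,2^{-120(J-j)}$. For $-r_{2n+1}\le j\le J$, a *level-$j$ scheme* computes $P_t(y)$ to within $\theta_j$ for every $y$, where $t\le2^{j-1}$ is fixed in advance. In this range, $\log(1/\theta_j)=O(\ell)$.

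*Levels $j\le0$.* The map $x\mapsto\Pi(y-t\nabla f(x))$ is a $\frac12$-contraction of $\mathcal D$ with fixed point $P_t(y)$. Start from an atom and iterate it $O(\ell)$ times, projecting by Proposition 2.3 with accuracy $\theta_j/4$. The result is within $\theta_j$ of $P_t(y)$, and the cost is $\exp(O(\ell^{1-p}))$. These are the only gradient calls of the method. Each is made at a convex combination of atoms with fixed weights.

*Levels $j\ge1$.* Let $\Psi$ be the objective defining $P_t(y)$, extended by $+\infty$ outside $\mathcal D$. The origin is within $1$ of its minimizer. We halve this bound $O(\ell)$ times, until it is at most $\theta_j$. Given $x_0$ with current bound $\rho>\theta_j$, apply Lemma C.3 to
$$\phi(w)=\frac t{\rho^2}\big(\Psi(x_0+\rho w)-\Psi^*\big).$$
Completing the square gives
$$x_0+\rho\,\mathrm{prox}_\tau(w)=P_{t\tau/(1+\tau)}\Big(\frac{x_0+\rho w+\tau y}{1+\tau}\Big).$$
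For $\tau\le R_i^{-3}$, the parameter on the right is at most $2^{j-r_i-1}$. So one level-$(j-r_i)$ scheme computes $\mathrm{prox}_\tau(w)$ to within
$$\theta_{j-r_i}/\rho\le2^{-120r_i}\le R_i^{-40}.$$
This gives (a). For $\tau=R_i^{-3}$ it gives $\nabla\phi_\tau(w)$ to within $R_i^{-37}$. Since $\phi_\tau$ is $\frac12$-strongly convex, such a vector is an $R_i^{-74}$-subgradient, which gives (b).

By Lemma E.1, a level-$J$ scheme makes $\exp(O(\ell^{1-p}))$ calls to the LMO and to schemes of level at most $0$. Its total cost therefore has the form (3).

Finally, take $t=1/\varepsilon\le2^{J-1}$ and $y=0$. Since $\mathcal D\subset B_1$, we have $f(P_t(0))\le f^*+\varepsilon/2$. Compute $P_t(0)$ to within $\varepsilon/4$, and apply Proposition 2.3 to the result with accuracy $\varepsilon/4$. The output $x$ is a convex combination of atoms with fixed weights, and it is within $\varepsilon/2$ of $P_t(0)$. As $f$ is $1$-Lipschitz on $\mathcal D$, we get $f(x)\le f^*+\varepsilon$. ∎

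**Proof of Proposition 2.2.** We return to the unnormalized setting of Section 2. Let $\varepsilon_j=\exp(-(j+2)^{1+p})$. For each fixed $\kappa$, the method of Proposition 2.1 with accuracy $\varepsilon_j$ makes at most
$$\exp\!\big(C(n,\kappa)(j+2)^{1-p^2}\big)$$
calls. This is at most $2^j$ for all large $j$. Let $\kappa_j$ be the largest integer $\kappa\le j$ for which the bound is at most $2^j$, and skip the finitely many $j$ for which there is none. Then $\kappa_j\to\infty$.

Run the methods for $(\kappa_j,\varepsilon_j)$ one after another, and let $x^{(k)}$ be the output of the last completed run. This schedule depends only on $n$.

Any problem in the statement is $\kappa_j$-bounded for all large $j$. If $2^{j+1}\le k<2^{j+2}$, then run $j$ is complete and $\log k\le j+2$. Hence, for all large $k$,
$$f(x^{(k)})-f^*\le\varepsilon_j\le\exp\!\big(-(\log k)^{1+p}\big).\qquad∎$$
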